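# The label complexity of selective sampling by least-squares margins

Claude

*Autonomous unpublished manuscript*

**Abstract** Cavallanti, Cesa-Bianchi and Gentile proposed querying a label when the regularized least-squares margin of the instance falls below a threshold. We determine what this approach can achieve over all randomized, history-dependent thresholds. We assume i.i.d. data in a fixed dimension $d\ge3$, linear label noise, the Mammen-Tsybakov condition with exponent $\alpha$ and a large enough constant, and a small lower bound $\lambda\ge0$ on the eigenvalues of the correlation matrix. For $\alpha>1$ and small $\varepsilon\ge n^{-1/(2+\alpha)}$, the number of labels necessary and sufficient for average regret $\varepsilon^{1+\alpha}$ over $n$ steps is
$$\varepsilon^{-2}\max\{\lambda,\varepsilon^{1+\alpha}\}^{-(\alpha-1)/(\alpha+1)}$$
up to powers of $\ln n$. Unrestricted samplers need only $\varepsilon^{-2}$ labels, and margin thresholds match this uniformly in $\lambda$ if and only if $\alpha\le1$. We also construct a full-rank, low-noise distribution in $\mathbb R^4$ on which the original threshold rule has linear regret with probability one, for every value of its parameter.

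**Keywords** Selective sampling · Uncertainty sampling · Lower bounds · Regularized least squares · Low noise

## 1 Introduction

A selective sampler classifies a stream of instances and pays for each label it asks to see. The simplest strategy is to ask when the instance is close to the current decision boundary. Cavallanti et al. (2011), henceforth CCG, apply this strategy to regularized least squares (RLS). Their sampler SS (their Fig. 1) queries at time $t$ when the squared RLS margin is at most $(K\ln t)/N$, where $N$ counts the earlier queries.

SS does well in their experiments, but their theorem concerns a variant in which a small margin causes the *next* label to be queried. This variant chooses how many labels to buy and has no control over which ones. Its bounds deteriorate as the smallest eigenvalue $\lambda$ of the correlation matrix decreases. CCG attribute the need for deferral to their proof technique, ask for a similar guarantee for SS, and leave the benefit of querying small-margin instances unquantified.

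We show that SS has no such guarantee. We then determine the benefit of querying small margins under the best possible choice of thresholds.

### 1.1 Overview of results

Call a sampler *margin-based* if, given the past, its query probability is a nonincreasing function of the absolute RLS margin computed from all queried examples. Call it *adaptive* if this probability does not depend on the current instance. Predictions are unrestricted in both cases.

Fix $d\ge3$ and $\alpha>0$ in the model of CCG, with a large enough constant in the low noise condition. Let $\lambda$ and $\varepsilon$ be small, with $\varepsilon\ge n^{-1/(2+\alpha)}$. Theorems 1 and 3 give the minimax number of labels for cumulative regret $n\varepsilon^{1+\alpha}$, up to powers of $\ln n$ and uniformly in $\lambda$.

| Class of samplers | Labels |
|---|---|
| Unrestricted | $\varepsilon^{-2}$ |
| Margin-based | $\varepsilon^{-2}\max\{\lambda,\varepsilon^{1+\alpha}\}^{-(\alpha-1)_+/(\alpha+1)}$ |
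| Adaptive | $\varepsilon^{-2}\max\{\lambda,\varepsilon^{\alpha}\}^{-1}$ |

The middle line is our main result. With no eigenvalue bound, it says that the worst-case average regret of a margin-based sampler cannot decay polynomially faster than $1/N$ in the number $N$ of labels, however large $\alpha$ is. The unrestricted rate is $N^{-(1+\alpha)/2}$.

Theorem 2 shows that the $1/N$ barrier persists under a hard margin. Theorem 4 gives the distribution on which SS fails almost surely.

### 1.2 Related work

Dekel et al. (2012) compare the RLS margin with a confidence width that depends on the current instance. In fixed dimension they obtain regret $\widetilde O(n^{1/(2+\alpha)})$ with $\widetilde O(n^{2/(2+\alpha)})$ labels and no dependence on $\lambda$. Gentile et al. (2022) give pool-based counterparts. Our lower bound shows that, for $\alpha>1$, no threshold common to all instances can replace such a width.

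The lower bound $\varepsilon^{-2}$ is a standard testing argument (Kääriäinen 2006; Castro and Nowak 2008). The last line of the table has the form of familiar passive learning rates (Audibert and Tsybakov 2007). We prove these two lines so that all three refer to the same distributions.

Sampling in a band around the current hyperplane is label-efficient for uniform and log-concave instances (Balcan et al. 2007; Balcan and Long 2013). Raj and Bach (2022) and Liu and Li (2023) prove convergence for uncertainty sampling with gradient updates. Cui et al. (2026) optimize threshold schedules for noise-free Gaussian data.

The negative results we know concern particular rules. They include the sampling bias example of Dasgupta and Hsu (2008), its explanation through local minima by Mussmann and Liang (2018), and the high-dimensional analysis of Tifrea et al. (2023). Lai and Robbins (1982) show that greedy least-squares control can settle on a wrong parameter with positive probability. In comparison, Theorem 1 is tight up to logarithms and covers every threshold schedule, and the failure in Theorem 4 has probability one in a correctly specified model.

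Our algorithms combine known devices. Querying with probability inversely proportional to the margin is due to Cesa-Bianchi et al. (2006), and is related to the exploration rule of Abe and Long (1999). Querying the next label is due to CCG. Perturbing the weight vector follows query by committee (Freund et al. 1997) and linear Thompson sampling (Agrawal and Goyal 2013).

## 2 Probabilistic model and classes of samplers

The examples $(X_t,Y_t)$ are i.i.d., with $X_t$ on the unit sphere of $\mathbb R^d$ and $Y_t\in\{-1,+1\}$. For an unknown unit vector $u$ we have $\mathbb E[Y_t\mid X_t]=\Delta_t:=u^\top X_t$. Given $d,\alpha,c$, let $\mathcal P_\lambda$ be the set of such distributions that satisfy
$$\mathbb P(|\Delta_1|<s)\le cs^\alpha\quad\text{for all }s>0 \tag{1}$$
and $\mathbb E[X_1X_1^\top]\succeq\lambda I$. The value $\lambda=0$ imposes no eigenvalue condition.

Let $\mathcal F_t$ contain the instances, queried labels and internal randomness up to the end of step $t$. A *sampler* chooses an $\mathcal F_{t-1}$-measurable classifier $f_t$ and query function $q_t$. It predicts $f_t(X_t)\in\{-1,+1\}$ and queries $Y_t$ with probability $q_t(X_t)$. With $Q_t$ the indicator of a query, put
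$$N_n=\sum_{t\le n}Q_t,\qquad R_n=\sum_{t\le n}|\Delta_t|\,\mathbf 1\{f_t(X_t)\Delta_t<0\}.$$
Then $\mathbb ER_n$ is the cumulative excess risk over the Bayes classifier, as in CCG. Define
$$A_t=I+\sum_{i\le t}Q_iX_iX_i^\top,\qquad v_t=A_t^{-1}\sum_{i\le t}Q_iY_iX_i.$$
The margin used by CCG is
$$\widehat\Delta_t(x)=\frac{v_{t-1}^\top x}{1+x^\top A_{t-1}^{-1}x},\qquad\text{so that}\qquad \tfrac12|v_{t-1}^\top x|\le|\widehat\Delta_t(x)|\le|v_{t-1}^\top x|. \tag{2}$$
We abbreviate $\widehat\Delta_t=\widehat\Delta_t(X_t)$.

**Definition 1** A sampler is *margin-based* if $q_t(x)=\phi_t(|\widehat\Delta_t(x)|)$ for nonincreasing, $\mathcal F_{t-1}$-measurable functions $\phi_t$. It is *adaptive* if every $\phi_t$ is constant.

SS is margin-based, and the next-label sampler analyzed by CCG (their Fig. 12) is adaptive. Their mistake-driven variants, which omit some queried examples from the estimator, are not covered by the definition.

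The notation $\lesssim$ hides constants depending only on $d$ and $\alpha$, and in upper bounds also on $c$. The notation $\widetilde O$ additionally hides powers of $\ln n$.

## 3 Lower bounds

**Theorem 1** *Let $d\ge3$ and $\alpha>0$. There are positive constants $c_0,\lambda_0,\varepsilon_0,\kappa$, depending only on $d$ and $\alpha$, with the following property. Let $c\ge c_0$, $0\le\lambda\le\lambda_0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge1$. Suppose a sampler has $\mathbb ER_n\le n\varepsilon^{1+\alpha}$ throughout $\mathcal P_\lambda$, and let $N=\sup_{\mathcal P_\lambda}\mathbb EN_n$.*

*(a) In all cases, $N\ge\kappa\varepsilon^{-2}$.*

*(b) If the sampler is margin-based and $\alpha>1$, then*
$$N\ge\frac{\kappa}{\ln^{3\alpha}(1/\varepsilon)}\;\varepsilon^{-2}\max\{\lambda,\varepsilon^{1+\alpha}\}^{-\frac{\alpha-1}{\alpha+1}}.$$

*(c) If the sampler is adaptive, then $N\ge\kappa\varepsilon^{-2}\max\{\lambda,\varepsilon^\alpha\}^{-1}$.*

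The proof uses two distributions with the same law of $X$, so knowing that law does not help. They differ in the sign of one rare instance. Each label of this instance moves its estimated margin, which therefore spends little time very near zero. A threshold wide enough to keep catching the instance also catches many uninformative ones.

*Remark 1* Let $\alpha\ge1$ and $\lambda\ge\varepsilon^\alpha$. Up to logarithms, the table gives average regret $(\lambda N)^{-(1+\alpha)/2}$ for adaptive samplers and $\lambda(\lambda N)^{-(1+\alpha)/2}$ for margin-based samplers. In the minimax sense, querying small margins is worth one factor of $\lambda$.

*Remark 2* Theorem 2 of CCG gives regret of order $n^{2/(3+\alpha)}$ with $n^{2/(2+\alpha)}$ labels. By part (c), an adaptive sampler with that regret on $\mathcal P_0$ needs order $n^{(2+\alpha)/(3+\alpha)}$ labels. This exponent exceeds $2/(2+\alpha)$ exactly when $\alpha>\sqrt3-1$. So the dependence on $\lambda$ cannot be dropped anywhere in the range where CCG obtain a gain over their supervised bound.

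The exponential label savings under a hard margin also depend on $\lambda$.

**Theorem 2** *There is an absolute constant $\kappa>0$ with the following property. Let $d=2$, $0\le\lambda\le1/2$ and $0<B\le\kappa n$. Suppose a margin-based sampler has $\mathbb ER_n\le B$ on all linear noise distributions with $|\Delta_1|\ge1/5$ almost surely and $\mathbb E[X_1X_1^\top]\succeq\lambda I$. Then $\mathbb EN_n\ge\kappa\min\{1/\lambda,n/B\}$ on one of them.*

On the same distributions, the sampler of Dekel et al. (2012) has regret and label count polylogarithmic in $n$, even for $\lambda=0$.

## 4 A matching margin-based sampler

Set
$$\beta(m,\delta)=1+\sqrt{2\ln(1/\delta)+d\ln(1+m)},\qquad L(m,\delta)=\beta(m,\delta)\sqrt{2d\ln(1+m)}.$$
The sampler in Fig. 1 has an inner threshold $\theta_t$ of the kind used by SS, and an outer threshold $\Theta_t$ that bounds the estimation error in every direction. A small margin may raise an alarm. Each alarm buys both the current label and the next one.

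> **Parameters:** horizon $n$, target regret $B$.
>
> **Initialization:** $\beta=\beta(n,1/n)$, $L=L(n,1/n)$.
>
> For $t=1,\dots,n$, with $T_{t-1}$ the number of earlier alarms:
>
> 1. Observe $X_t$ and predict $\operatorname{sgn}\widehat\Delta_t$, where $\operatorname{sgn}0=1$.
> 2. Set $\theta_t=2L/\sqrt{1+T_{t-1}}$ and $\Theta_t=\beta/\sqrt{\lambda_{\min}(A_{t-1})}$.
> 3. Raise an alarm with probability
> $$\pi_t=\mathbf 1\{|\widehat\Delta_t|\le\Theta_t\}\,\min\Big\{1,\frac1{B\max\{|\widehat\Delta_t|,\theta_t\}}\Big\}.$$
> 4. Query $Y_t$ if an alarm was raised at step $t$ or step $t-1$.

**Fig. 1** A margin-based sampler with two thresholds

**Theorem 3** *Let $\alpha>0$, $\lambda\in[0,1]$, $n\ge2$, $n^{-1/(2+\alpha)}\le\varepsilon\le1$ and $B=n\varepsilon^{1+\alpha}$. Uniformly over $\mathcal P_\lambda$, regret $\mathbb ER_n=\widetilde O(B)$ is attained by:*

*(a) a sampler with $\mathbb EN_n=\widetilde O(\varepsilon^{-2})$;*

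*(b) the margin-based sampler of Fig. 1, with*
$$\mathbb EN_n=\widetilde O\Big(\varepsilon^{-2}\max\{\lambda,\varepsilon^{1+\alpha}\}^{-\frac{(\alpha-1)_+}{\alpha+1}}\Big);$$

*(c) an adaptive sampler with $\mathbb EN_n=\widetilde O(\varepsilon^{-2}\max\{\lambda,\varepsilon^\alpha\}^{-1})$.*

*Remark 3* Given $n$ and $B$, Fig. 1 uses none of $\alpha,c,\lambda$ and has no separate initial phase. The choice $B=n^{1/(2+\alpha)}$, which does require $\alpha$, recovers the fully supervised regret bound of CCG up to logarithms.

*Remark 4* The sampler in (a) also queries within a band, but the band is centered on a random perturbation of $v_{t-1}$. Theorem 1(b) therefore cannot be extended to bands around arbitrary weight vectors.

*Remark 5* The regret exponent in Theorem 2 of CCG improves from $2/(3+\alpha)$ to $1/(2+\alpha)$ with no change to their algorithm. Their inequality (10) bounds by $O(\ln n/(\lambda s^2))$ the expected number of steps after the initial phase that have a small estimated margin and $|\Delta_t|\ge s$. Apply it with $s=2^j\varepsilon\le1$, and charge $2s$ to a step with $s\le|\Delta_t|<2s$. Together with their (8) and (12), this gives
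$$\mathbb ER_n=O\Big(\frac{d+\ln n}{\lambda^2}+n\varepsilon^{1+\alpha}+\frac{\ln n}{\lambda\varepsilon}\Big).$$
Take $\varepsilon=(\ln n/(\lambda n))^{1/(2+\alpha)}$. The leading term of their label bound then equals $\ln n/(\lambda\varepsilon^2)$. For fixed $\lambda\in(0,\lambda_0]$ and large $n$, this matches Theorem 1(c) up to a factor $O(\ln n)$.

## 5 An example on which SS fails

SS predicts $\operatorname{sgn}\widehat\Delta_t$ and queries exactly when $|\widehat\Delta_t|\le\vartheta_t:=\sqrt{K\ln t/N_{t-1}}$. We set $\vartheta_t=\infty$ while $N_{t-1}=0$.

**Theorem 4** *For every $\alpha>0$ there is a linear noise distribution on the unit sphere of $\mathbb R^4$, satisfying (1) for some $c$ and with positive definite correlation matrix, such that for every $K>0$ the sampler SS satisfies*
$$\mathbb P\Big(\liminf_{n\to\infty}R_n/n>0\Big)=1.$$

The next-label sampler has sublinear expected regret on this distribution, by Theorem 2 of CCG. Hence that theorem does not extend to SS, which answers the first question in their second open problem negatively for this algorithm. The limiting regret per step in the example is random and may be very small.

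## 6 Analysis

Write $\xi_t=(v_{t-1}-u)^\top X_t$ and $\|z\|_A=\sqrt{z^\top Az}$. Then $|\xi_t|\le\|v_{t-1}-u\|_{A_{t-1}}\|X_t\|_{A_{t-1}^{-1}}$.

The first lemma is Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), applied to the vectors $Q_tX_t$. The noise $Y_t-\Delta_t$ is conditionally 1-sub-Gaussian, and $\det A_t\le(1+N_t)^d$. Only $\|u\|\le1$ is needed.

**Lemma 1** *For any sampler, with probability at least $1-\delta$ we have $\|v_t-u\|_{A_t}\le\beta(N_t,\delta)$ for all $t\ge0$. Moreover, on every run,*
$$\sum_{i\le t}Q_i\|X_i\|^2_{A_{i-1}^{-1}}\le2d\ln(1+N_t).$$

The next lemma supplies the uninformative instances in our constructions.

**Lemma 2** *Let $2\le k\le d$, and let $\mu$ have density proportional to $|x_1|^{\alpha-1}$ on the unit sphere of $\mathbb R^k$. Then $\mu(|x_1|<s)\lesssim s^\alpha$. If $\alpha\ge1$, then for all $v$ and all $s>0$,*
$$\mu(|v^\top x|\le s)\gtrsim\min\{1,s/\|v\|\}^\alpha.$$

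*Proof* For $\|z\|=1$ and $s\le1$, the band $\{|z^\top x|\le s\}$ has uniform measure between $s/C$ and $Cs$. The first claim follows by summing over dyadic bands. The set in the second claim has uniform measure $m\ge\min\{1,s/\|v\|\}/C$. At least half of it lies outside $\{|x_1|\le m/(2C)\}$, and on that part the density is $\gtrsim m^{\alpha-1}$. □

### 6.1 Proof of Theorem 1

Let $\mu$ be as in Lemma 2 on the span of $e_1,\dots,e_{d-1}$. Let $\lambda_\mu>0$ be the smallest eigenvalue of its correlation matrix on that span, and put $\lambda_0=\min\{\lambda_\mu/6,1/16\}$. Given
$$0<\ell\le\lambda_0,\qquad0<\gamma\le1/10,\qquad0<p\le\min\{\gamma^\alpha,1/4\},$$
set $g=(e_1+e_d)/\sqrt2$ and $h=e_d$. Define two distributions $\mathbb P^\pm$ by
$$X\sim(1-4\ell-p)\mu+4\ell\,\delta_g+p\,\delta_h,\qquad u^\pm=\sqrt{1-\gamma^2}\,e_1\pm\gamma e_d.$$

The weight of $\mu$ is at least $1/2$, and $g^\top u^\pm\in[1/2,4/5]$. Thus
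$$\mathbb P^\pm(|\Delta_1|<s)\le\mu(|x_1|<2s)+\mathbf 1\{s>1/2\}+p\,\mathbf 1\{s>\gamma\}\le c_0s^\alpha.$$
Write $z=(z',z_d)$. Since $z_d=\sqrt2g^\top z-z_1$, we have $\|z\|^2\le3\|z'\|^2+4(g^\top z)^2$. Hence
$$\mathbb E(z^\top X)^2\ge\tfrac12\lambda_\mu\|z'\|^2+4\ell(g^\top z)^2\ge\ell\|z\|^2,$$
so both distributions belong to $\mathcal P_\ell$.

Let $D_t$ count the queries at $g$ or $h$ up to step $t$. Put $M=\lfloor1/(80\gamma^2)\rfloor$, so that $M\ge1/(160\gamma^2)$.

**Lemma 3** *If $\mathbb E^\pm R_n<np\gamma/8$ for both signs, then $\mathbb P^+(D_n\ge M)>1/2$.*

*Proof* Suppose not. Halt the run just after the $M$-th query at $g$ or $h$, or after step $n$ if that comes first. Only the labels at $g$ and $h$ have different laws under the two signs. The Kullback-Leibler divergence between $\pm1$ variables with means $a,b$ is at most $(a-b)^2/(1-b^2)$, which is at most $10\gamma^2$ at both points.

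By the chain rule, the divergence between the halted runs is at most $10\gamma^2M\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The halted run determines the event $\{D_{t-1}<M,\ f_t(h)=1\}$, so
$$\mathbb P^+(f_t(h)=-1)+\mathbb P^-(f_t(h)=1)\ge\mathbb P^+(D_{t-1}<M)-\tfrac14\ge\tfrac14.$$
Multiplying by $p\gamma$ and summing over $t$ gives $\mathbb E^+R_n+\mathbb E^-R_n\ge np\gamma/4$, a contradiction. □

**Parts (a) and (c).** Take $\gamma=9\varepsilon$, $p=\varepsilon^\alpha$ and $\ell=\max\{\lambda,\varepsilon^\alpha\}$. These values are admissible when $\varepsilon_0$ is small. Lemma 3 gives $\mathbb E^+N_n\ge\mathbb E^+D_n\ge M/2\gtrsim\varepsilon^{-2}$, which is (a). For an adaptive sampler, $\mathbb E^+D_n=(4\ell+p)\,\mathbb E^+N_n\le5\ell\,\mathbb E^+N_n$, which gives (c).

Part (b) rests on the following lemma, valid for every sampler. It limits how often an instance can be queried while its estimated margin is near zero. The proof is a discrete version of Tanaka's argument for local time.

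**Lemma 4** *Let $h$ be a unit vector, $L\ge1$, and $1\le k\le M$ integers. Let $\tau$ be a bounded stopping time such that, almost surely,*
$$\sum_{t\le\tau}Q_t\xi_t^2\le L^2\qquad\text{and}\qquad h^\top A_\tau h\le2M.$$
*For $2/k\le s\le1/2$, let $V$ count the steps $t\le\tau$ with $X_t=h$, $Q_t=1$ and $|v_{t-1}^\top h|<s$. Then*
$$\mathbb EV\le k+1536\,sLM^2/\sqrt k.$$

*Proof* Put $Z_t=v_t^\top h$ and $b_t=Q_th^\top A_t^{-1}X_t$. The coefficient $b_t$ is determined before $Y_t$ is revealed. The least-squares recursion gives
$$Z_t-Z_{t-1}=b_t(Y_t-v_{t-1}^\top X_t)=b_t(Y_t-\Delta_t)-b_t\xi_t.$$
The Sherman-Morrison formula gives $b_t^2\le h^\top A_{t-1}^{-1}h-h^\top A_t^{-1}h$.

Let $\mathcal I$ be the interval, possibly empty, of steps $t\le\tau$ that come after the $k$-th query at $h$. Then $\{t\in\mathcal I\}\in\mathcal F_{t-1}$. From that query onward $h^\top A_t^{-1}h\le1/k$, so $\sum_{t\in\mathcal I}b_t^2\le1/k$. For any $\mathcal F_{t-1}$-measurable $a_t\in[-1,1]$, it follows that
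$$\mathbb E\Big|\sum_{t\in\mathcal I}a_t(Z_t-Z_{t-1})\Big|\le\frac1{\sqrt k}+\frac L{\sqrt k}\le\frac{2L}{\sqrt k}. \tag{3}$$
Here the martingale part is bounded through its second moment, and the remaining part by the Cauchy-Schwarz inequality.

The function $\psi(z)=\sqrt{s^2+z^2}$ is convex and 1-Lipschitz, with $\psi''\ge1/(12s)$ on $[-2s,2s]$. By convexity,
$$\psi(Z_t)-\psi(Z_{t-1})-\psi'(Z_{t-1})(Z_t-Z_{t-1})\ge0. \tag{4}$$

Suppose $t\in\mathcal I$ is counted by $V$. Then $b_t=h^\top A_t^{-1}h$ lies in $[1/(2M),1/k]$, because $h^\top A_t^{-1}h\ge1/(h^\top A_th)$. Also $|Y_t-Z_{t-1}|\in[1/2,3/2]$. Hence $1/(4M)\le|Z_t-Z_{t-1}|\le s$, and both $Z_{t-1}$ and $Z_t$ lie in $[-2s,2s]$. The left side of (4) is then at least $1/(384sM^2)$.

Sum (4) over $\mathcal I$, telescope, and use the Lipschitz property:
$$\frac{V-k}{384sM^2}\le\Big|\sum_{t\in\mathcal I}(Z_t-Z_{t-1})\Big|+\Big|\sum_{t\in\mathcal I}\psi'(Z_{t-1})(Z_t-Z_{t-1})\Big|.$$
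Applying (3) to each term proves the lemma. □

**Part (b).** Let $m=\lceil8\varepsilon^{-(1+\alpha)}\rceil$, $\beta=\beta(m,1/8)$ and $L=L(m,1/8)$. Then $1+\beta\le L\lesssim\ln(1/\varepsilon)$. Choose
$$\ell=\max\{\lambda,(2^{30}L\varepsilon)^{1+\alpha}\},\qquad\gamma=\varepsilon\ell^{-1/(1+\alpha)},\qquad p=9\ell\gamma^\alpha.$$
These values are admissible when $\varepsilon_0$ is small. Since $\gamma\le1/(2^{30}L)$, we have $\sqrt M\ge2^{26}L$. Since $p\gamma=9\varepsilon^{1+\alpha}$, Lemma 3 applies.

We work under $\mathbb P^+$. We may assume $\mathbb EN_n\le m/8$, because otherwise the claimed bound already holds.

*Step 1: many informative queries are made.* Let $\tau$ be the first $t\ge1$ at which one of the following holds:
$$t=n,\qquad D_t=M,\qquad N_t=m,\qquad\|v_t-u\|_{A_t}>\beta.$$
For $t\le\tau$ we have $\|v_{t-1}-u\|_{A_{t-1}}\le\beta$. Therefore
$$\max_{t\le\tau}\|v_{t-1}\|\le L,\qquad\sum_{t\le\tau}Q_t\xi_t^2\le L^2,\qquad h^\top A_\tau h\le1+D_\tau\le2M. \tag{5}$$
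Lemma 3, Markov's inequality and Lemma 1 give $\mathbb P(D_\tau=M)\ge\frac12-\frac18-\frac18$. Hence $\mathbb ED_\tau\ge M/4$.

*Step 2: few of them occur at very small margins.* Put $k=\lfloor M/32\rfloor\ge M/64$ and $s=1/(2^{19}L\sqrt M)$. Then $2/k\le s\le1/2$. Consider the queries at $g$ or $h$ up to time $\tau$. Call a query at $h$ *cheap* if $|v_{t-1}^\top h|<s$, and a query at $g$ *cheap* if $|v_{t-1}^\top g|<1/4$. Call the others *expensive*.

By Lemma 4, the expected number of cheap queries at $h$ is at most
$$M/32+12288\,sLM^{3/2}\le M/16.$$
A cheap query at $g$ has $\xi_t^2\ge1/16$, so by (5) there are at most $16L^2\le M/16$ of them. The expected number of expensive queries is therefore at least $M/8$.

*Step 3: expensive queries force many others.* Let $t\le\tau$, and suppose $|v_{t-1}^\top x|\ge a$ with $0<a\le1$. By (2) and Definition 1, every $x'$ with $|v_{t-1}^\top x'|\le a/2$ has $q_t(x')\ge q_t(x)$. Lemma 2 and (5) then give
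$$\mathbb P(Q_t=1\mid\mathcal F_{t-1})\gtrsim(a/L)^\alpha\,q_t(x).$$
The conditional probabilities of a query at $g$ and at $h$ are $4\ell q_t(g)$ and $pq_t(h)$. Apply the last inequality with $(x,a)=(g,1/4)$ and $(x,a)=(h,s)$, and sum over $t\le\tau$. This yields
$$M/8\lesssim\big(\ell L^\alpha+p(L/s)^\alpha\big)\,\mathbb EN_n\lesssim\ell L^{2\alpha}\,\mathbb EN_n,$$
where the second inequality uses $\gamma\sqrt M\le1$. Consequently
$$\mathbb EN_n\gtrsim\frac1{\gamma^2\ell L^{2\alpha}}=\varepsilon^{-2}\,\ell^{-\frac{\alpha-1}{\alpha+1}}\,L^{-2\alpha}.$$
Since $\ell\lesssim L^{1+\alpha}\max\{\lambda,\varepsilon^{1+\alpha}\}$, part (b) follows. □

### 6.2 Proof of Theorem 2

Let $X=e_2$ with probability $p\in[\lambda,1/2]$, and $X=e_1$ otherwise. Let $u^\pm=(1,\pm\sqrt{24})/5$. Draw in advance the labels that successive queries at each point will return. After $j$ queries at a point, with label sum $S_j$, its margin is $S_j/(j+2)$.

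Let $F$ be the event that the first label at $e_2$ is $+1$ and the sums at $e_1$ satisfy $|S_j|\le(j+2)/3$ for all $j$. Labels at $e_1$ have mean $1/5<1/3$, so $\sup_j(|S_j|-j/3)$ is almost surely finite. Requiring a long enough alternating initial block shows that $a:=\mathbb P^-(F)$ is a positive absolute constant. Also $\mathbb P^+(F)\ge a$.

When $e_2$ has been queried exactly once, its absolute margin is $1/3$. On $F$ this forces $q_t(e_1)\ge q_t(e_2)$. Hence
$$\mathbb P^+(F,\ e_2\text{ is queried at least twice})\le\mathbb E^+\sum_{t\le n}p\,q_t(e_2)\,\mathbf 1\{q_t(e_2)\le q_t(e_1)\}\le p\,\mathbb E^+N_n.$$

Suppose $\mathbb E^+N_n\le a/(2p)$. Given $F$, there is then no second query at $e_2$ with probability at least $1/2$. Until such a query, the run conditioned on $F$ has the same law under both signs. So for every $t\le n$,
$$\mathbb P^+(f_t(e_2)=-1)+\mathbb P^-(f_t(e_2)=1)\ge a/2,$$
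and $\mathbb E^+R_n+\mathbb E^-R_n\ge anp/3$.

For $p=\max\{\lambda,7B/(an)\}$ this sum exceeds $2B$, a contradiction. Thus $\mathbb E^+N_n>a/(2p)$. The theorem follows with $\kappa=a^2/14$, which also ensures $p\le1/2$. □

### 6.3 Proof of Theorem 3

All three samplers predict $\operatorname{sgn}\widehat\Delta_t$. Take $\beta$ and $L$ as in Fig. 1, and put $\sigma_t=\beta\|X_t\|_{A_{t-1}^{-1}}$. Then
$$\sigma_t\le\Theta_t\le\beta,\qquad\sum_{t\le n}Q_t\sigma_t^2\le L^2,\qquad B\varepsilon\ge1.$$

Call step $t$ *good* if $|\xi_t|\le\sigma_t$. By Lemma 1, the expected number of other steps is at most 1. Steps with $|\Delta_t|<\varepsilon$ contribute at most $cB$ to $\mathbb ER_n$.

Call a good step *critical* if $|\Delta_t|\ge\varepsilon$ and the predicted sign differs from that of $\Delta_t$. This is determined before the query decision. At a critical step,
$$\max\{\varepsilon,\,|\Delta_t|,\,|v_{t-1}^\top X_t|\}\le\sigma_t. \tag{6}$$
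For any $a>0$, the critical steps with $q_t(X_t)\ge a/(B\sigma_t)$ therefore contribute expected regret at most
$$\frac Ba\,\mathbb E\sum_tq_t(X_t)\sigma_t^2\le\frac{BL^2}a. \tag{7}$$

We also use the matrix Chernoff bound (Tropp 2012). For $k$ i.i.d. instances, $\lambda_{\min}(\sum_iX_iX_i^\top)\ge\lambda k/2$ with probability at least $1-de^{-\lambda k/8}$. For $\lambda>0$ and $0<\Gamma\le1$, define
$$k(\Gamma)=\Big\lceil\frac{2\beta^2+8\ln(dn)}{\lambda\Gamma^2}\Big\rceil.$$
Outside an event of probability $1/n$, a given i.i.d. sample of size $k(\Gamma)$ ensures $\Theta_t\le\Gamma$ as soon as all of it is included in $A_{t-1}$.

**Part (a).** Draw $\zeta_t$ uniformly from the ball of radius 2, and put $\tilde v_t=v_{t-1}+\beta A_{t-1}^{-1/2}\zeta_t$. If $|\tilde v_t^\top X_t|\le\varepsilon$, query with probability $1/(B\varepsilon)$. Otherwise do not query.

We have $\tilde v_t^\top X_t=v_{t-1}^\top X_t+\sigma_t\zeta$, where $|\zeta|\le2$ and $\zeta$ has conditional density $\gtrsim1$ on $[-3/2,3/2]$. At a critical step, (6) shows that $X_t$ falls in the band with probability $\gtrsim\varepsilon/\sigma_t$. So (7) bounds the regret.

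A query at a good step has $|\Delta_t|\le\varepsilon+3\sigma_t$, so either $\sigma_t\ge\varepsilon$ or $|\Delta_t|<4\varepsilon$. Hence
$$\mathbb EN_n\le1+\frac{L^2}{\varepsilon^2}+\frac{cn(4\varepsilon)^\alpha}{B\varepsilon}=\widetilde O(\varepsilon^{-2}).$$

**Part (b), regret.** The sampler is margin-based, since $q_t\equiv1$ after an alarm and $q_t(X_t)=\pi_t$ otherwise. At a critical step, (6) gives $|\widehat\Delta_t|\le\sigma_t\le\Theta_t$.

If $\sigma_t\ge\theta_t$, then $\pi_t\ge1/(B\sigma_t)$ and (7) applies. If $\sigma_t<\theta_t$, then $\pi_t=1/(B\theta_t)$ and $|\Delta_t|\le\theta_t=B\pi_t\theta_t^2$. At the $j$-th alarm $\theta_t^2=4L^2/j$, so these steps contribute at most $4BL^2(1+\ln n)$. Thus $\mathbb ER_n=\widetilde O(B)$.

**Part (b), labels.** We have $N_n\le2T_n$. Call a pair $(k,\Gamma)$ *valid* if, with probability at least $1-1/n$, every $t\le n$ with $T_{t-1}>k$ has $\Theta_t\le\Gamma$. The pair $(0,\beta)$ is always valid.

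The pair $(k(\Gamma),\Gamma)$ is valid when $\lambda>0$ and $\Gamma\le1$. To see this, extend the stream and declare every step after $n$ an alarm. Alarm times are increasing finite stopping times, so the instances immediately following them are i.i.d. copies of $X_1$, as in Lemma 4 of CCG. When $T_{t-1}>k(\Gamma)$, the first $k(\Gamma)$ of these instances are included in $A_{t-1}$.

Fix a valid pair, and set aside three kinds of alarms:

- Alarms with $\sigma_t>\theta_t$. They have $\sigma_t^2>4L^2/T_n$, so there are at most $T_n/4$.
- The first $k+1$ alarms.
- Alarms at steps that are not good, or on the exceptional event in the definition of validity. Their expected number is at most 2.

By (2), every remaining alarm satisfies
$$|\Delta_t|\le2|\widehat\Delta_t|+\sigma_t\le3\min\big\{\Gamma,\ \max\{|\widehat\Delta_t|,\theta_t\}\big\}.$$
This condition is determined before the alarm is drawn. It implies $\pi_t\le3/(B\max\{|\Delta_t|,\theta_t\})$. Since $\theta_t$ is $\mathcal F_{t-1}$-measurable, (1) gives
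$$\begin{aligned}\tfrac34\,\mathbb ET_n&\le k+3+\frac3B\sum_{t\le n}\mathbb E\,\frac{\mathbf 1\{|\Delta_t|\le3\Gamma\}}{\max\{|\Delta_t|,\theta_t\}}\\&\le k+3+\frac{3c}B\sum_{t\le n}\mathbb E\int_{\theta_t}^\infty\frac{\min\{s,3\Gamma\}^\alpha}{s^2}\,ds.\end{aligned}$$
Recall that $n/B=\varepsilon^{-(1+\alpha)}$. There are three cases.

If $\alpha>1$, the integral is $\lesssim\Gamma^{\alpha-1}$. The pair $(0,\beta)$ gives $\mathbb ET_n=\widetilde O(\varepsilon^{-(1+\alpha)})$, which is the claim for $\lambda\le\varepsilon^{1+\alpha}$. For larger $\lambda$, take $\Gamma=\varepsilon\lambda^{-1/(1+\alpha)}\le1$. Both $k(\Gamma)$ and $(n/B)\Gamma^{\alpha-1}$ are then $\widetilde O(\varepsilon^{-2}\lambda^{-(\alpha-1)/(\alpha+1)})$.

If $\alpha=1$, use $(0,\beta)$. Since $\theta_t\ge2L/\sqrt n$, the integral is $\lesssim\ln n$, and $\mathbb ET_n=\widetilde O(\varepsilon^{-2})$.

If $\alpha<1$, use $(0,\beta)$ again. The integral is $\lesssim\theta_t^{\alpha-1}\le(1+T_n)^{(1-\alpha)/2}$. By Jensen's inequality, $x=1+\mathbb ET_n$ satisfies $x\lesssim\varepsilon^{-(1+\alpha)}x^{(1-\alpha)/2}$. Hence $x\lesssim\varepsilon^{-2}$.

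**Part (c).** If $\lambda<\varepsilon^\alpha$, query with constant probability $1/(B\varepsilon)$. Then (6) and (7) bound the regret, and $\mathbb EN_n=\varepsilon^{-(2+\alpha)}$.

Otherwise, query the first $\min\{n,k(\varepsilon/2)\}$ labels and no others. Inequality (7) covers these steps. Outside an event of probability $1/n$, all later steps have $\sigma_t\le\varepsilon/2$ and so are not critical. □

### 6.4 Proof of Theorem 4

It suffices to treat $\alpha\ge1$, since (1) for one exponent implies (1) for all smaller ones. Split $\mathbb R^4$ into the planes $\Pi'=\operatorname{span}(e_1,e_2)$ and $\Pi''=\operatorname{span}(e_3,e_4)$. Queries in $\Pi'$ will drive the threshold to zero, and this will stop all learning in $\Pi''$.

**Construction.** Fix a unit vector $z\in\Pi''$ with irrational slope, and a vector $u''\in\Pi''$ orthogonal to $z$ with norm $1/\sqrt2$. Put $u=e_1/\sqrt2+u''$. The instance law is $\frac12\mu+\frac12\nu$, where $\mu$ is as in Lemma 2 on $\Pi'$, and $\nu=\sum_jp_j\delta_{x_j}$ is supported on rational unit vectors of $\Pi''$.

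Start with $x_1=e_3$ and $x_2=e_4$, and write $a_j=\min_{i\le j}|u^\top x_i|>0$. For $j\ge3$ proceed as follows.

1. Pick an integer $m_j>\max\{2e^{4/a_{j-1}},\,64a_{j-1}^{-4}\}$.
2. Let $W_j$ be the finite set of nonzero RLS vectors obtainable from fewer than $m_j$ labelled copies of $x_1,\dots,x_{j-1}$.
3. Pick a rational unit vector $x_j$ with $\|x_j-z\|\le1/j$, with $(-1)^ju^\top x_j>0$, and with $\eta_j:=\min_{v\in W_j}|v^\top x_j|>0$. This is possible because rational points are dense in the circle.
4. Put $t_j=\lceil j+e^{2/\eta_j}\rceil$ and $p_j=2^{-j}\min\{a_j^\alpha,\,1/(t_j+m_j)\}$.

Divide the remaining mass equally between $x_1$ and $x_2$. The correlation matrix is positive definite. We have $\nu(|u^\top x|<s)\le(s/a_2)^\alpha+s^\alpha$, so (1) holds. Note that $a_j\to0$ and that the construction does not involve $K$.

*Step 1: almost surely, $\vartheta_t\le1/\ln t$ for all large $t$.* Letting $\delta\to0$ in Lemma 1 shows that almost surely $\|v_{t-1}\|\le\ln t$ eventually. Put $b=1/(2+\alpha)$ and $\Lambda_t=\sum_{i\le t}\mathbb P(Q_i=1\mid\mathcal F_{i-1})$.

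If $t$ is large and $N_t<t^b$, then $\vartheta_i\ge t^{-b/2}$ for $t/2<i\le t$. Lemma 2 and (2) give $\Lambda_t\gtrsim t^{1-b\alpha/2}/\ln^\alpha t$, and $1-b\alpha/2>b$. If this happened infinitely often, we would have $\Lambda_t\to\infty$ and $\liminf N_t/\Lambda_t=0$.

Lévy's extension of the Borel-Cantelli lemmas (Williams 1991, Sect. 12.15) states that $N_t/\Lambda_t\to1$ almost surely on $\{\Lambda_t\to\infty\}$. So $N_t\ge t^b$ eventually, and the claim follows.

*Step 2: almost surely, for all large $j$, fewer than $m_j$ queries are made in $\Pi''$ before any atom of index at least $j$ is queried.* The matrix $A_t$ is block diagonal. Hence the component $v_t''$ of $v_t$ in $\Pi''$ is the RLS vector of the queries in that plane. Apply Lemma 1 to those queries alone. Almost surely, the sum of $\xi_t^2$ over the first $m$ of them is $O(\ln^2m)$, and so is at most $\sqrt m$ for all large $m$.

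Suppose $j$ is large and there are $m_j$ initial queries in $\Pi''$, all at $x_1,\dots,x_{j-1}$. At least half of them occur at times $t\ge e^{4/a_{j-1}}$. At such a time, Step 1 gives $|v_{t-1}^\top X_t|\le2\vartheta_t\le a_{j-1}/2$, so $\xi_t^2\ge a_{j-1}^2/4$. Thus $m_ja_{j-1}^2/8\le\sqrt{m_j}$, contrary to the choice of $m_j$.

*Step 3: almost surely, finitely many queries are made in $\Pi''$.* Let $F_j$ be the event that at least one of the following occurs:

- $x_j$ appears among the first $t_j$ instances.
- For some $0\le i<m_j$, the first instance in $\Pi''$ after the $i$-th query in $\Pi''$ is $x_j$. Here $i=0$ refers to the start of the run.

Then $\mathbb P(F_j)\le(t_j+m_j)p_j\le2^{-j}$, so almost surely only finitely many $F_j$ occur.

Let $j$ be large. Suppose $x_j$ is queried at time $t$, and all earlier queries in $\Pi''$ were at atoms of smaller index. By Step 2, there were fewer than $m_j$ of them, so $v_{t-1}''\in W_j\cup\{0\}$.

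If $v_{t-1}''\in W_j$, then $\vartheta_t\ge\eta_j/2$, and Step 1 forces $t\le t_j$. If $v_{t-1}''=0$, then $X_t$ is the first instance in $\Pi''$ since the last query there, because SS always queries at margin zero. In both cases $F_j$ occurs.

Hence only finitely many distinct atoms are ever queried. Step 2 then bounds the total number of queries in $\Pi''$.

*Step 4: the final classifier is wrong.* By Step 3, $v_t''$ is eventually equal to some vector $v''$. This vector has rational coordinates. It is nonzero, since otherwise the next instance in $\Pi''$ would be queried. As $z$ has irrational slope, $z^\top v''\ne0$.

Since $x_j\to z$, the sign of $x_j^\top v''$ is constant for large $j$, whereas the sign of $u^\top x_j$ alternates. So some atom $x_j$ is misclassified at all sufficiently late times. The strong law of large numbers, applied to all atoms at once, gives
$$\liminf_{n\to\infty}R_n/n\ge\tfrac12\,p_j\,|u^\top x_j|>0.\qquad□$$

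## 7 Conclusions and open problems

Under linear label noise in fixed dimension $d\ge3$, thresholds on the RLS margin reach the minimax label complexity, up to logarithms, when $\alpha\le1$. For $\alpha>1$ they must pay a power of the inverse smallest eigenvalue, or of $1/\varepsilon$ when that eigenvalue is very small. Theorems 1 and 3 identify the power. The particular threshold used by SS does not even ensure consistency.

Three questions remain open.

1. We have not tracked the dependence on $d$ or optimized the logarithms. What is the sharp joint dependence on $d$ and the spectrum?
2. Monotonicity of the query probability enters Theorem 1(b) only in Step 3 of its proof. Does the bound hold for arbitrary functions of the margin, such as the intermediate-margin rules of Cui et al. (2026)?
3. The example in Theorem 4 uses atoms with rapidly decreasing masses. Is SS almost surely consistent whenever the instances have a density bounded above and below on the sphere?
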